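\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\emph{Proof:}}{\hfill\rule{1ex}{1ex}\par}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\pw}[2]{\lceil #1\rfloor^{#2}}
\allowdisplaybreaks

\begin{document}
\title{The critical noise moment for regulation of uncertain random strict-feedback systems with time-varying delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many finite moments the noise must have for feedback to keep prescribed moments of the state and input bounded, uniformly over a class of uncertain strict-feedback systems with given polynomial growth exponents and arbitrary bounded time-varying delays. Firstly, the critical order for causal state feedback is shown to be the value of a linear program over convex weight sequences. Secondly, for output feedback with a local boundedness property shared by all locally Lipschitz finite-dimensional compensators, the critical order is either infinite or the value of the same program over affine sequences. Above the critical order, a controller that does not use the delays achieves boundedness, and makes the output error arbitrarily small if the sizes of the uncertainty and noise are known. Below it, no controller of the respective class achieves boundedness. The critical order itself is not decided. Finally, when the nonlinearities are bounded by any known function of the output with at least linear growth, the two critical orders coincide. In mean square they equal twice the order of the plant.
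\end{abstract}

\section{Introduction}
Transport and communication delays are present in many control loops, and they usually vary in a way the designer does not know. The same loops are exposed to random disturbances of finite power. Such disturbances lead to random differential equations, in which the noise is an ordinary process and only a bound on one of its moments is assumed \cite{Kh,Wu}.

Wu \cite{Wu} developed noise-to-state stability criteria for these equations. Yao and Zhang \cite{YZ} extended them to systems with delay and designed two mean-square regulators for strict-feedback plants. The first uses state feedback and allows noise coefficients of square-root growth. The second uses output feedback and allows nonlinearities bounded by smooth functions of the output. Both assume a finite fourth moment of the noise and a delay whose derivative is less than one. For the second design, Remark 4 of \cite{YZ} attributes the fourth moment to the observer.

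This raises two questions. How many moments does regulation really require? Does output feedback require more than state feedback?

The closest results are deterministic. Backstepping with nonlinear damping \cite{KKK} and its version with monotone degrees \cite{PQ} handle polynomial growth by state feedback, and triangular delay systems admit delay-free feedback \cite{KJ}. Homogeneous domination gives output feedback under a growth restriction \cite{Qian,APA}, and the counterexamples of \cite{MPD} show that some such restriction is needed. It is also well known that fast regulation causes peaking of the other states \cite{SK}. To our knowledge, the smallest usable noise moment has not been determined for these systems.

The contributions of this paper are as follows.

(1) For arbitrary polynomial growth exponents, the critical moment is computed for state feedback and for output feedback (Theorems \ref{T1} and \ref{T2}). For instance, suppose all noise coefficients have growth exponent $a$, the drifts have exponent at most $\max\{1,a\}$, and the $m$-th moments of the state and input are to be bounded. For a plant of order $n$ the critical orders are
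\begin{equation}\label{table}
\begin{array}{c|c|c}
 & \text{state feedback} & \text{output feedback}\\ \hline
0\le a\le1 & m\min\{n,1/(1-a)\} & m\min\{n,1/(1-a)\}\\
1<a<n/(n-1) & m(1+a+\dots+a^{n-1}) & mn/(n-(n-1)a)\\
a\ge n/(n-1) & m(1+a+\dots+a^{n-1}) & \infty
\end{array}
\end{equation}

(2) Controllers are constructed for every order above the critical one. They use neither the delays nor any bound on their rate of change.

(3) For nonlinearities bounded by an arbitrary known function of the output with at least linear growth, the observer costs no moments, but the order of the plant does (Theorem \ref{T3}). The fourth moment in the first design of \cite{YZ} cannot be lowered when $n\ge3$. In the setting of the second design, it does not suffice for mean-square boundedness of the plant state when $n\ge4$.

The general lower bounds concern controllers that work uniformly over the plant class, including its delays. For output feedback they assume property (P) of Section II, which excludes exact differentiation of the output. Section VI shows that the first row of (\ref{table}), and the output feedback entry of the second row, are already forced by known delay-free plants with stationary noise.

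Section II formulates the problem and proves two moment estimates. Section III states the main results and proves the lower bounds. Sections IV and V construct the controllers. Section VI gives two examples, and Section VII concludes.

{\bfseries Notation:} $|x|$ is the maximum norm, $\br{x}=1+|x|$, and $\bar x_i=(x_1,\dots,x_i)$. We write $\pw{s}{q}=|s|^q\operatorname{sign}s$ and $\|X\|_r=(E|X|^r)^{1/r}$. The letters $c,C$ denote positive constants that may change from line to line. Differential relations hold almost everywhere.

\section{Preliminaries}
\subsection{The system and the control objective}
Fix $n\ge2$, $\tau>0$ and exponents $a_{ij},b_{ij}\ge0$ for $1\le j\le i\le n$. Consider
\begin{equation}\label{sys}
\begin{aligned}
\dot x_i&=x_{i+1}+d_i\quad(1\le i\le n),\qquad x_{n+1}=u,\qquad y=x_1,\\
d_i(t)&=f_i\big(t,\bar x_i(t-\tau_i(t)),\bar x_i(t)\big)+g_i\big(t,\bar x_i(t-\tau_i(t)),\bar x_i(t)\big)\xi_i(t),
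\end{aligned}
\end{equation}
for $t\ge0$, with a deterministic continuous initial function $\varphi$ on $[-\tau,0]$. For $r\ge1$ and $K,\theta>0$ the assumptions are as follows.

\textbf{H0}: $\xi$ is a jointly measurable process with $\sup_{t\ge0}E|\xi(t)|^r\le K$.

\textbf{H1}: The delays $\tau_i:[0,\infty)\to[0,\tau]$ and the functions $f_i,g_i$ are deterministic and Borel. On bounded sets, $f_i$ and $g_i$ are Lipschitz in their state arguments, uniformly in $t$.

\textbf{H2}: For all $t\ge 0$ and $p,x\in\mathbb R^i$,
\[
|f_i(t,p,x)|\le\theta\sum_{j\le i}\big(\br{\bar p_j}^{b_{ij}}+\br{\bar x_j}^{b_{ij}}\big),\qquad
|g_i(t,p,x)|\le\theta\sum_{j\le i}\big(\br{\bar p_j}^{a_{ij}}+\br{\bar x_j}^{a_{ij}}\big).
\]

A \emph{state feedback} is any map that assigns a Borel input $u$ to each continuous path $x$, with $u(t)$ depending only on $x|_{[-\tau,t]}$. An \emph{output feedback} is such a map that depends only on $y$ and has the following property.

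\textbf{(P)} For each $R\ge1$ there are $t_R,U_R>0$ such that $|u(t)|\le U_R$ whenever $t\le t_R$, $y=0$ on $[-\tau,0]$, and $|y|\le R$ on $[0,t]$.

Every finite-dimensional compensator $\dot\eta=F(t,\eta,y)$, $u=G(t,\eta,y)$ with fixed $\eta(0)$ has property (P), provided $F,G$ are continuous and $F$ is locally Lipschitz in $\eta$. (Put $u=0$ after a possible escape time of $\eta$.)

\begin{definition}\label{D1}
Fix $m_1\ge\dots\ge m_{n+1}\ge1$. A feedback is \emph{admissible} if for every $\varphi$ there is a constant $C$ with the following property. For all plants and noises satisfying the assumptions, the closed loop has almost surely a global solution, every local solution is a restriction of it, and
\[
\sup_{t\ge0}E|x_i(t)|^{m_i}\le C,\qquad 1\le i\le n+1 .
\]
An admissible feedback is \emph{$\epsilon$-regulating} if also $\limsup_{t\to\infty}E|y(t)|^{m_1}\le\epsilon$ for all these plants, noises and initial functions.
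\end{definition}

Under H0 almost every path of $\xi$ is locally integrable. For the locally Lipschitz controllers constructed below, Picard iteration therefore gives a unique measurable maximal solution on some $[-\tau,\rho)$, which is unbounded if $\rho<\infty$. Controller states are taken to be zero for $t\le0$.

\subsection{Two moment estimates}
\begin{lemma}\label{L1}
Let $0<v\le p\le r$, $0<\sigma<1$ and $\lambda>0$. Let $L,G\ge0$ be measurable processes that vanish from a random time $\rho$ on. Suppose that $L(0)$ is deterministic, that $L^v$ is locally absolutely continuous on $[0,\rho)$, and that there
\[
\tfrac{d}{dt}L^v\le\lambda(-L^p+G^{\sigma p}).
\]
If $M=\sup_t\|G(t)\|_r<\infty$, then
\[
\sup_t\|L(t)\|_r\le c\,(L(0)+M^\sigma),\qquad
\limsup_{t\to\infty}\|L(t)\|_r\le c\,\limsup_{t\to\infty}\|G(t)\|_r^\sigma ,
\]
where $c$ depends only on $v,\sigma,r$.
\end{lemma}

\begin{proof}
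For $R>0$ we have $L^p\ge R^{p-v}(L^v-R^v)$. With $k=\lambda R^{p-v}$, integration gives
\[
L^v(t)\le R^v+e^{-kt}L^v(0)+R^{v-p}I(t),\qquad I(t)=\int_0^tke^{-k(t-s)}G^{\sigma p}(s)\,ds .
\]
Minkowski's inequality gives $\|I(t)\|_{r/(\sigma p)}\le M^{\sigma p}$. If $e^{-kt}L^v(0)\le R^v$, Markov's inequality yields
\begin{equation}\label{tail}
P\{L(t)>3^{1/v}R\}\le P\{I(t)>R^p\}\le(M^\sigma/R)^{r/\sigma}.
\end{equation}
This holds for all $t$ when $R\ge L(0)$. Integrating against $rR^{r-1}dR$, we get
\[
EL^r(t)\le\frac{3^{r/v}}{1-\sigma}\max\{L(0),M^\sigma\}^r .
\]
For each fixed $R>0$, the upper limit of the left side of (\ref{tail}) as $t\to\infty$ obeys the same bound with $M$ replaced by $\limsup_t\|G(t)\|_r$. The uniform bound (\ref{tail}) justifies the reverse Fatou lemma, which proves the second assertion.
\end{proof}

\begin{lemma}\label{L2}
Consider a maximal closed-loop solution as above, under H0 and H1. Let $L_1,\dots,L_k\ge0$ be continuous functions of the closed-loop state such that $N=1+\sum_iL_i$ is proper, and put
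\begin{equation}\label{H}
H(t)=|\xi(t)|+N(t)+\sum_{l=1}^nN(t-\tau_l(t)).
\end{equation}
Suppose that each $L_i^{v_i}$ is locally absolutely continuous along the solution and satisfies
\[
\tfrac{d}{dt}L_i^{v_i}\le\lambda_i(-L_i^{p_i}+CH^{\sigma p_i}),\qquad 0<v_i\le p_i\le r,\quad 0<\sigma<1,\quad\lambda_i>0 .
\]
Then $\rho=\infty$ almost surely. Moreover, $\sup_t\|N(t)\|_r$ is bounded in terms of these constants, $n$, $K$ and $\max_{[-\tau,0]}N$.
\end{lemma}

\begin{proof}
For $j>\max_{[-\tau,0]}N$, let $\rho_j$ be the first time at which $N=j$, and let
\[
S_j=\sup_{t\ge-\tau}\|N(t)1_{\{t<\rho_j\}}\|_r\le j .
\]
The delays are deterministic and nonnegative, so $\|H(t)1_{\{t<\rho_j\}}\|_r\le K^{1/r}+(n+1)S_j$. Lemma \ref{L1} gives $S_j\le C(1+S_j^\sigma)$. Thus $S_j$ is bounded independently of $j$.

By monotone convergence, $N1_{\{t<\rho\}}$ and $H1_{\{t<\rho\}}$ have bounded $r$-th moments. Hence $\int_0^{T\wedge\rho}H^{\sigma p_i}dt<\infty$ almost surely for every $T$. The differential inequalities then bound $N$ on $[0,T\wedge\rho)$, which forces $\rho=\infty$.
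\end{proof}

\section{Main results}
\subsection{The critical moments}
For a nonnegative sequence $w$ define
\[
\delta_i(w)=\max_{j\le i}\max\{1+a_{ij}w_j,\ b_{ij}w_j\}.
\]
If the noise has size $A$ and each $\bar x_j$ has size $A^{w_j}$, then H2 allows $d_i$ to have size $A^{\delta_i(w)}$. Let $\mathcal W_S$ be the set of $w\in\mathbb R^{n+1}$ such that
\begin{equation}\label{W}
0\le w_1\le\dots\le w_{n+1},\qquad 2w_i\le w_{i-1}+w_{i+1}\ \ (2\le i\le n),\qquad \delta_i(w)\le w_{i+1}\ \ (1\le i\le n).
\end{equation}
Let $\mathcal W_O$ consist of the affine sequences $w_i=w_1+(i-1)\kappa$ in $\mathcal W_S$. Both sets are polyhedra.

Put $\beta_{ij}=\max\{a_{ij},b_{ij}\}$. The set $\mathcal W_S$ contains $(\Gamma^i)_i$ whenever $\Gamma>1+\max\beta_{ij}$. For output feedback we also need the familiar growth condition of homogeneous domination \cite{Qian,APA},
\begin{equation}\label{G}
(j-1)\beta_{ij}<i\qquad(1\le j\le i\le n).
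\end{equation}
Under (\ref{G}), the set $\mathcal W_O$ contains the sequence
\begin{equation}\label{star}
w^*_i=(i-1)\kappa^*,\qquad \kappa^*=\max_{1\le j\le i\le n}\frac1{i-(j-1)a_{ij}} .
\end{equation}

\begin{theorem}\label{T1}
Consider (\ref{sys}) under H0--H2, and let
\[
r_S=\min_{w\in\mathcal W_S}\ \max_{1\le i\le n+1}m_iw_i .
\]
(i) If $r<r_S$, no state feedback is admissible.

(ii) If $r>r_S$, there is a memoryless $C^1$ state feedback that is admissible for all $\theta,K,\tau$. Given $\theta,K$ and $\epsilon>0$, its gains can be chosen to make it $\epsilon$-regulating.
\end{theorem}

\begin{theorem}\label{T2}
Consider (\ref{sys}) under H0--H2. Let $r_O=\infty$ if (\ref{G}) fails, and otherwise let
\[
r_O=\min_{w\in\mathcal W_O}\ \max_{1\le i\le n+1}m_iw_i .
\]
(i) If $r<r_O$, no output feedback with property (P) is admissible.

(ii) If $r>r_O$, there is an $n$-dimensional $C^1$ compensator driven by $y$ that is admissible for all $\theta,K,\tau$. Given $\theta,K$ and $\epsilon>0$, its gain can be chosen to make it $\epsilon$-regulating.
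\end{theorem}

When the bounds involve only the output, polynomial growth is not needed. In this case H2 is replaced by the following assumption.

\textbf{H2$'$}: $|f_i(t,p,x)|+|g_i(t,p,x)|\le\theta\big(\psi(|p_1|)+\psi(|x_1|)\big)$, where $\psi$ is a known continuous nondecreasing function with $\psi(s)\ge1+s$.

\begin{theorem}\label{T3}
Consider (\ref{sys}) under H0, H1 and H2$'$, and let $r_Y=\max_{1\le i\le n+1}(i-1)m_i$.

(i) If $r<r_Y$, no state feedback is admissible.

(ii) If $r>r_Y$, there is an $(n-1)$-dimensional $C^1$ compensator driven by $y$ that is admissible for all $\theta,K,\tau$. Given $\theta,K$ and $\epsilon>0$, its gains can be chosen to make it $\epsilon$-regulating.
\end{theorem}

Parts (i) are proved in this section, and parts (ii) in Sections IV and V.

\begin{corollary}
If $a_{ij}=a$, $b_{ij}\le\max\{1,a\}$ and $m_i=m$ for all $i,j$, then $r_S$ and $r_O$ are given by (\ref{table}), with $1/0=\infty$.
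\end{corollary}

\begin{proof}
We must minimize $w_{n+1}$. For $a\le1$, (\ref{W}) gives
\[
w_{n+1}\ge w_1+n(w_2-w_1)\ge w_1+n\max\{0,1-(1-a)w_1\}\ge\min\{n,1/(1-a)\}.
\]
This value is attained in $\mathcal W_O$ by $w_i=i-1$ or by $w_i\equiv1/(1-a)$.

For $a>1$, the sequence defined by $w_1=0$ and $w_{i+1}=1+aw_i$ is convex and is the smallest element of $\mathcal W_S$. Condition (\ref{G}) reads $a<n/(n-1)$. For an affine sequence, $w_{n+1}\ge1+aw_n$ gives $\kappa(n-(n-1)a)\ge1$. So the minimum over $\mathcal W_O$ is attained by (\ref{star}).
\end{proof}

\subsection{The lower bound for state feedback}
Fix an admissible feedback, take $\varphi=0$, and put $\mu_i=r/m_i$. We must find $w\in\mathcal W_S$ with $w_i\le\mu_i$ for all $i$. Below, $A$ is large, and $\lesssim$ denotes an inequality up to a factor independent of $A$.

\textbf{Step 1: reduction to bounded disturbances.} A \emph{scenario} is a plant satisfying H1 and H2 together with a deterministic Borel signal $\xi^0$ such that $|\xi^0|\le A$. The noise that equals $\xi^0$ with probability $KA^{-r}$, and is zero otherwise, satisfies H0. By Definition \ref{D1}, every scenario therefore has a unique global solution. Since the $\mu_i$ are nondecreasing, this solution satisfies
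\begin{equation}\label{peak}
\br{\bar x_i(t)}\le C_0A^{\mu_i}\qquad(t\ge0,\ 1\le i\le n+1),
\end{equation}
with $C_0$ independent of $A$ and of the scenario.

\textbf{Step 2: continuation of a scenario.} For a scenario and $0\le s<\tau$, put
\[
M_j(s)=\max_{0\le t\le s}\br{\bar x_j(t)},\qquad
D_i(s)=\theta\max_{j\le i}\max\{AM_j(s)^{a_{ij}},\ M_j(s)^{b_{ij}}\}.
\]
Let $s<s'\le\tau$, and let $d$ be any Borel function on $(s,s']$ with $|d_i|\le D_i(s)$. Then some scenario agrees with the given one on $[0,s]$ and has disturbance $d$ on $(s,s']$. We call it a \emph{continuation}.

To construct it, fix $i$, take the index $j$ that attains $D_i(s)$, and take $t_j\in[0,s]$ with $\br{\bar x_j(t_j)}=M_j(s)$. On $(s,s']$ set $\tau_i(t)=t-t_j$. According to which term attains $D_i(s)$, use either
\[
f_i=0,\quad g_i=\theta\br{\bar p_j}^{a_{ij}},\quad \xi_i^0=Ad_i/D_i(s),
\qquad\text{or}\qquad
g_i=0,\quad f_i=d_i(t)\big(\br{\bar p_j}/M_j(s)\big)^{b_{ij}} .
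\]
After $s'$ put $f_i=g_i=0$. By uniqueness the solution on $[0,s]$ is unchanged, so the disturbance on $(s,s']$ is $d$. Also by uniqueness, any extension of that solution which solves the closed loop with disturbance $d$ is the solution of the continuation.

\textbf{Step 3: a window in which the maxima cannot grow.} Fix $\varepsilon>0$ and an integer $J>(1+\sum_j\mu_j)/\varepsilon$, and put $h=\tau/(2J)$. Start from any scenario at $s=\tau/2$. If some continuation on $(s,s+h]$ multiplies some $M_j$ by at least $A^\varepsilon$, adopt it, replace $s$ by $s+h$, and repeat.

By (\ref{peak}), $1\le\prod_jM_j\le A^{1+\sum_j\mu_j}$ for large $A$. So the procedure stops after fewer than $J$ adoptions, at a time $s$ with $s+h\le\tau$. Write $M_j=M_j(s)$ and $D_i=D_i(s)$. Let $X_i$ be the supremum of $\br{\bar x_i(t)}$ over $t\in[s,s+h]$ and over all continuations. Then
\begin{equation}\label{X}
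1\le X_1\le\dots\le X_{n+1},\qquad X_i\le C_0A^{\mu_i},\qquad X_j\le A^\varepsilon M_j\quad(j\le n).
\end{equation}
The continuation with $d_i\equiv D_i$ gives $hD_i\le2X_i+hX_{i+1}$. Hence
\begin{equation}\label{I1}
D_i\lesssim X_{i+1}.
\end{equation}
Appendix A proves the Landau-type inequality
\begin{equation}\label{I2}
X_i^2\lesssim X_{i-1}X_{i+1}\qquad(2\le i\le n).
\end{equation}

\textbf{Step 4: passage to exponents.} The numbers $\log_AX_i$ and $\log_AM_j$ are bounded. Pass to subsequential limits $w_i$ and $v_j$, first as $A\to\infty$ and then as $\varepsilon\to0$. By (\ref{peak})--(\ref{I2}), the sequence $w$ is nonnegative, nondecreasing and convex, and
\begin{equation}\label{lim}
w_i\le\mu_i,\qquad w_j\le v_j\le\mu_j\ \ (j\le n),\qquad \delta_i(w)\le\delta_i(v)\le w_{i+1}.
\end{equation}
Thus $w\in\mathcal W_S$ and $r\ge r_S$. This proves Theorem \ref{T1}(i).

For a smaller value of $\theta$, the class H2 with $a_{11}=1$ and all other exponents zero is contained in the class H2$'$. For these exponents, (\ref{W}) gives $w_2-w_1\ge1$, and hence $w_i\ge i-1$. This proves Theorem \ref{T3}(i).

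\subsection{The lower bound for output feedback}
Now let the admissible feedback be an output feedback. Fix a smooth function $\chi$ supported in $[0,1]$, with $\chi\ge0$ and $\max\chi=1$. Then $\max|\chi^{(l)}|\ge1$ for every $l$. Put $c_\chi=\max_{l\le n}\max|\chi^{(l)}|$.

\textbf{Step 5: pulses before the controller can react.} This step uses the mechanism of \cite{MPD}, in which the state grows while the output stays bounded. Fix $j\le i$ and $R\ge1$. Let $B_k=2^kB_0$ with $B_0=\max\{1,2/t_R,4/\tau\}$, and let $s_k=\sum_{l<k}B_l^{-1}$. Then $s_k<\min\{t_R,\tau/2\}$. The $k$-th pulse is the following path on $[s_k,s_{k+1}]$:
\[
y(t)=R\chi(B_k(t-s_k)),\qquad x_l=y^{(l-1)}\ \ (l\le i),\qquad x_l=0\ \ (i<l\le n).
\]
It begins and ends at $x=0$, and (P) gives $|u|\le U_R$. It solves (\ref{sys}) with the disturbance $y^{(i)}$ in equation $i$ and $-u$ in equation $n$, the two being added if $i=n$.

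Suppose $\theta A\ge2U_R$. By Step 2, the pulse is a continuation whenever $2c_\chi RB_k^i\le D_i(s_k)$, and it leaves $M_l(s_{k+1})\ge RB_k^{l-1}$ for $l\le i$. Pulse $0$ is possible for large $A$. After pulse $k-1$, pulse $k$ is possible if
\begin{equation}\label{pulse}
2c_\chi RB_k^i\le\theta\max\big\{A\big(R(B_k/2)^{j-1}\big)^{a_{ij}},\ \big(R(B_k/2)^{j-1}\big)^{b_{ij}}\big\}.
\end{equation}

If $(j-1)\beta_{ij}\ge i$, then $j\ge2$ and $\beta_{ij}>1$. For $R$ large enough, (\ref{pulse}) then holds for every $k$. So $M_j$ is unbounded over the scenarios with one fixed $A$, contrary to (\ref{peak}). Hence (\ref{G}) holds.

Next take $R=1$, and let $(i_*,j_*)$ attain the maximum in (\ref{star}). For this pair, (\ref{pulse}) holds as long as $B_k\le cA^{\kappa^*}$. We obtain a scenario with $M_l(\tau/2)\gtrsim A^{(l-1)\kappa^*}$ for $l\le i_*$. Start Step 3 from this scenario. In addition to (\ref{lim}), we then have
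\begin{equation}\label{pre}
v_l\ge w_l^*\quad(l\le i_*),\qquad \delta_{i_*}(v)\ge1+a_{i_*j_*}w^*_{j_*}=w^*_{i_*+1}.
\end{equation}

\textbf{Step 6: motions invisible in the output.} Appendix B shows that for $2\le p<i<q\le n+1$,
\begin{equation}\label{I3}
D_{p-1}^{\frac{q-i}{q-p}}\,D_{q-1}^{\frac{i-p}{q-p}}\lesssim X_i .
\end{equation}
Let $\Omega$ be the least concave majorant on $[2,n+1]$ of the points $(p,\delta_{p-1}(v))$. Let $W$ be the piecewise linear interpolant of $w$ on $[1,n+1]$, which is convex. By (\ref{lim}) and (\ref{I3}), $\Omega\le W$ at the integers. Both functions are linear between consecutive integers, so $\Omega\le W$ on $[2,n+1]$.

Separating the epigraph of $W$ from the hypograph of $\Omega$ gives a line, which is not vertical because $n\ge2$. So there is an affine sequence $\ell$ with
\[
\ell_i\le w_i\quad(1\le i\le n+1),\qquad \delta_i(v)\le\ell_{i+1}\quad(1\le i\le n).
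\]
If its slope is negative, replace it by the constant sequence $\ell_1$. Both inequalities persist.

If $\ell_1\ge0$, then $\delta_i(\ell)\le\delta_i(v)\le\ell_{i+1}$. Thus $\ell\in\mathcal W_O$ and $\ell\le\mu$.

If $\ell_1<0$, the affine sequence $\ell-w^*$ is negative at $1$ and, by (\ref{pre}), nonnegative at $i_*+1$. Hence $w_l^*\le\ell_l\le\mu_l$ for $l>i_*$. For $l\le i_*$ we have $w^*_l\le v_l\le\mu_l$. Thus $w^*\le\mu$.

In both cases $r\ge r_O$. This proves Theorem \ref{T2}(i).

\section{Application 1: regulation by state feedback}
We apply Lemmas \ref{L1} and \ref{L2} to prove Theorem \ref{T1}(ii).

\subsection{Controller design}
Let $r>r_S$. Add a small positive multiple of $(\Gamma^i)_i$, with $\Gamma>1+\max\beta_{ij}$, to a minimizer in $\mathcal W_S$. The resulting $w$ satisfies every inequality in (\ref{W}) strictly, and $m_iw_i<r$. In particular $w_{n+1}<r$. Choose $\sigma\in(0,1)$ such that
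\begin{equation}\label{sig}
\delta_i(w)\le\sigma w_{i+1}\ \ (1\le i\le n),\qquad 2w_i-\sigma w_{i-1}\le\sigma w_{i+1}\ \ (2\le i\le n).
\end{equation}
With $q_i=w_{i+1}/(\sigma w_i)>1$ and gains $\lambda_i\ge1$, the controller is
\begin{equation}\label{SF}
z_1=\lambda_1x_1,\qquad z_i=\lambda_i\big(x_i+\pw{z_{i-1}}{q_{i-1}}\big)\quad(2\le i\le n),\qquad u=-\pw{z_n}{q_n}.
\end{equation}

\subsection{Stability analysis}
Put
\[
L_i=|z_i|^{1/(\sigma w_i)},\qquad N_i=1+L_1+\dots+L_i,\qquad \varepsilon_i=\lambda_i^{-1/(\sigma w_i)},
\]
with $z_{n+1}=L_{n+1}=0$ and $\lambda_{n+1}=1$. Let $H_i$ be (\ref{H}) with $N_i$ in place of $N$. Since $|z_i|^{q_i}=L_i^{w_{i+1}}$,
\begin{equation}\label{size}
\br{\bar x_j}\le3N_j^{w_j}\quad(j\le n),\qquad |u|\le N_n^{w_{n+1}} .
\end{equation}
By H2 and (\ref{sig}), $|d_i|\le CH_i^{\sigma w_{i+1}}$, with $C$ independent of the gains. The closed loop is
\begin{equation}\label{z}
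\dot z_i=\lambda_i\big(-\pw{z_i}{q_i}+z_{i+1}/\lambda_{i+1}+\Delta_i\big),
\end{equation}
where $\Delta_1=d_1$ and $\Delta_i=d_i+q_{i-1}|z_{i-1}|^{q_{i-1}-1}\dot z_{i-1}$ for $i\ge2$.

We claim that $|\Delta_i|\le C_iH_i^{\sigma w_{i+1}}$, where $C_i$ does not depend on $\lambda_i,\dots,\lambda_n$. This is clear for $i=1$. If it holds for $i-1$, then (\ref{z}) gives $|\dot z_{i-1}|\le\lambda_{i-1}(2+C_{i-1})H_i^{w_i}$. Also $|z_{i-1}|^{q_{i-1}-1}=L_{i-1}^{w_i-\sigma w_{i-1}}$. The second inequality in (\ref{sig}) now gives the claim for $i$. Consequently
\begin{equation}\label{key}
\tfrac{d}{dt}L_i^{\sigma w_i}\le\lambda_i\Big(-L_i^{w_{i+1}}+(1+C_i)\big(H_i+\varepsilon_{i+1}L_{i+1}\big)^{\sigma w_{i+1}}\Big).
\end{equation}
Lemma \ref{L2} bounds $\sup_t\|N_n(t)\|_r$ uniformly over the plants and noises. By (\ref{size}) and $m_iw_i<r$, the controller is admissible for every choice of the gains and for all $\theta,K,\tau$.

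It remains to choose the gains for regulation. Let $\Lambda_i=\limsup_t\|L_i(t)\|_r<\infty$ and $\bar\Lambda_i=1+\Lambda_1+\dots+\Lambda_i$, with $\bar\Lambda_0=1$. Lemma \ref{L1} and (\ref{key}) give
\begin{equation}\label{sg}
\Lambda_i\le P_i(\bar\Lambda_i+\varepsilon_{i+1}\Lambda_{i+1})^\sigma .
\end{equation}
Here $P_i\ge1$ depends on $\theta,K,\lambda_1,\dots,\lambda_{i-1}$, but not on $\varphi$ or the other gains. Put $Q_i=(4P_i)^{1/(1-\sigma)}$. Given $\lambda_1$, choose $\lambda_2,\dots,\lambda_n$ successively so that $\varepsilon_iQ_i\le1$.

Suppose that $\varepsilon_{i+1}\Lambda_{i+1}\le\bar\Lambda_i$, which is true for $i=n$. Then either $\Lambda_i\le\bar\Lambda_{i-1}$, or (\ref{sg}) gives $\Lambda_i\le P_i(4\Lambda_i)^\sigma$. In both cases $\Lambda_i\le Q_i\bar\Lambda_{i-1}$, and so $\varepsilon_i\Lambda_i\le\bar\Lambda_{i-1}$ if $i\ge2$. Downward induction yields $\Lambda_1\le Q_1$, and $Q_1$ is independent of all the gains. Since $|y|\le L_1^{\sigma w_1}/\lambda_1$,
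\[
\limsup_{t\to\infty}\|y(t)\|_{m_1}\le Q_1^{\sigma w_1}/\lambda_1 .
\]
Taking $\lambda_1$ large completes the proof of Theorem \ref{T1}.

\section{Application 2: regulation by output feedback}
\subsection{Polynomial growth in the unmeasured states}
Let $r>r_O$, so that (\ref{G}) holds. Choose $\gamma>0$ with $\beta_{ij}(j-1+\gamma)<i+\gamma$ for all $j\le i$. Add a small positive multiple of $(i-1+\gamma)_i$ to a minimizer in $\mathcal W_O$. This gives $w_i=w_1+(i-1)\kappa$ with
\[
w_1>0,\qquad\kappa>0,\qquad\delta_i(w)<w_{i+1},\qquad m_iw_i<r .
\]

Give the coordinates $\zeta_i,\eta_i$ of $Z=(\zeta,\eta)\in\mathbb R^{2n}$ the weight $w_i$. A function is homogeneous of degree $s$ if it is multiplied by $c^s$ when each coordinate of weight $w_i$ is multiplied by $c^{w_i}$, $c>0$. We use two published results.

First, there are continuous homogeneous functions $\alpha(\eta)$ of degree $w_{n+1}$ and $k_i(\zeta_1-\eta_1)$ of degree $w_{i+1}$ for which the origin of
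\begin{equation}\label{hom}
\dot\zeta_i=\zeta_{i+1},\qquad\dot\eta_i=\eta_{i+1}+k_i(\zeta_1-\eta_1),\qquad\zeta_{n+1}=\eta_{n+1}=\alpha(\eta)
\end{equation}
is globally asymptotically stable. This is the homogeneous approximation in \cite[Theorem 5.1]{APA}, with degree $\kappa/w_n\in(0,1/(n-1))$.

Second, by \cite{Ros}, system (\ref{hom}) has a positive definite $C^1$ Lyapunov function $V$, homogeneous of some degree $s>w_n$, whose derivative along (\ref{hom}) is negative definite.

On each half-line, $k_i$ is a multiple of a power with exponent $w_{i+1}/w_1>1$, so it is $C^1$. Replace $\alpha$ by a function of the same degree that is smooth off the origin and sufficiently close to $\alpha$ on the unit sphere. By homogeneity $V$ remains a Lyapunov function, and the new $\alpha$ is $C^1$ because $w_{n+1}>w_n$.

Following the scaling of \cite{Qian,APA}, take $\lambda\ge1$ and the controller
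\[
\dot\eta_i=\lambda\big(\eta_{i+1}+k_i(y-\eta_1)\big),\qquad\eta_{n+1}=\alpha(\eta),\qquad u=\lambda^n\alpha(\eta).
\]
With $\zeta_i=\lambda^{1-i}x_i$, the closed-loop vector field is $\lambda$ times that of (\ref{hom}), with $\lambda^{-i}d_i$ added to the $\zeta_i$ component.

Let $L=V^{1/s}$ and $N=1+L$, and define $H$ by (\ref{H}). Off the origin, the derivatives of $L^{w_n}$ in $\zeta_i$ and $\eta_i$ are bounded by $CL^{w_n-w_i}$. Thus $L^{w_n}$ is locally Lipschitz and
\[
\tfrac{d}{dt}L^{w_n}\le\lambda\Big(-cL^{w_{n+1}}+C\sum_iL^{w_n-w_i}\lambda^{-i}|d_i|\Big).
\]
Since $\br{\bar x_j}\le C\lambda^{j-1}N^{w_j}$ for $j\le n+1$, assumption H2 gives
\[
\lambda^{-i}|d_i|\le C\lambda^{-\nu}H^{\delta_i(w)},\qquad\nu=\min_{1\le j\le i\le n}\big(i-(j-1)\beta_{ij}\big)>0 .
\]
As $w$ is affine, $w_n-w_i+\delta_i(w)<w_{n+1}$. Hence, for some $\sigma\in(0,1)$,
\[
\tfrac{d}{dt}L^{w_n}\le c\lambda\big(-L^{w_{n+1}}+C\lambda^{-\nu}H^{\sigma w_{n+1}}\big),
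\]
with $c,C$ independent of $\lambda$.

Lemma \ref{L2} gives admissibility for every $\lambda\ge1$. By Lemma \ref{L1}, the finite number $\Lambda=\limsup_t\|L(t)\|_r$ satisfies $\Lambda\le C\lambda^{-\nu/w_{n+1}}(1+\Lambda)^\sigma$, with $C$ independent of $\lambda$ and $\varphi$. So $\Lambda\to0$ uniformly as $\lambda\to\infty$. Since $|y|\le CL^{w_1}$, Theorem \ref{T2} follows.

\subsection{Arbitrary growth in the output}
Assume H2$'$ and $r>r_Y$. We use a standard linear input filter \cite{KKK}, a variant of the observer in \cite{YZ}. Let $s^{n-1}+c_2s^{n-2}+\dots+c_n$ be a Hurwitz polynomial, and put
\[
\dot\eta_i=\eta_{i+1}-c_i\eta_2\quad(2\le i\le n),\qquad\eta_{n+1}=u,\qquad e_i=x_i-\eta_i-c_iy .
\]
With $e_{n+1}=c_{n+1}=0$,
\[
\dot e_i=e_{i+1}-c_ie_2+(c_{i+1}-c_ic_2)y+d_i-c_id_1 .
\]
Hence a suitable quadratic norm satisfies $\frac{d}{dt}|e|_P\le-c|e|_P+C(|y|+|d|)$. The available signals $(y,\eta_2,\dots,\eta_n)$ form an integrator chain with disturbances
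\[
\tilde d_1=e_2+c_2y+d_1,\qquad \tilde d_i=-c_i\eta_2\quad(i\ge2).
\]

To absorb $\psi$, define for $s\ge0$
\[
\omega(s)=\int_s^\infty\frac{e^{-t}}{\psi(t)}\,dt,\qquad\Phi(s)=s+\frac1{\omega(s)}-\frac1{\omega(0)},
\]
and extend $\Phi$ to an odd $C^1$ function. Since $\omega\le1/\psi$ and $-1\le\omega'<0$,
\begin{equation}\label{Phi}
\psi(|s|)\le C\br{\Phi(s)},\qquad1\le\Phi'(s)\le C\br{\Phi(s)}^2 .
\end{equation}

Start from $w_i=(i-1)(1+\varepsilon i)$, with $\varepsilon>0$ so small that $m_iw_i<r$. This sequence is strictly convex and $w_2>1$. Choose $\sigma\in(0,1)$ such that $\sigma^2w_2>1$ and the second inequality in (\ref{sig}) holds. Then raise $w_1$ from zero to a positive number with
\[
1+w_1\le\sigma^2w_2,\qquad4w_1\le1-\sigma,\qquad m_1w_1<r .
\]
That inequality persists, and it implies $w_i\le\sigma w_{i+1}$ for $i\ge2$. The controller is (\ref{SF}), with $\eta_i$ in place of $x_i$ for $i\ge2$ and with $z_1=\Phi(\lambda_1y)$.

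Keep the notation of Section IV, but add $L_0=|e|_P^{1/(\sigma w_2)}$ to every $N_i$. By (\ref{Phi}) and H2$'$, $|y|+|d|\le CH_1^{1+w_1}$, with $C$ independent of the gains. Therefore
\begin{equation}\label{L0}
\tfrac{d}{dt}L_0^{\sigma w_2}\le c\big(-L_0^{\sigma w_2}+CH_1^{\sigma^2w_2}\big),\qquad|\tilde d_i|\le CH_i^{\sigma w_{i+1}} .
\end{equation}
Equation (\ref{z}) holds with $\tilde d$ in place of $d$, except that for $i=1$ its right side is multiplied by $\Phi'(\lambda_1y)\in[1,CH_1^{2w_1}]$. Thus
\[
\tfrac{d}{dt}L_1^{\sigma w_1}\le\lambda_1\big(-L_1^{w_2}+C(H_1+\varepsilon_2L_2)^{\sigma w_2+2w_1}\big),\qquad|\Delta_2|\le C_2H_2^{\sigma w_3+2w_1}.
\]
Let $\sigma'=(1+\sigma)/2$. Then $\sigma w_{i+1}+2w_1\le\sigma'w_{i+1}$ for $i\ge1$. In particular $|\Delta_2|\le C_2H_2^{w_3}$, so the induction for $\Delta_3,\dots,\Delta_n$ is unchanged. Hence (\ref{key}) holds for every $i$ with its last exponent replaced by $\sigma'w_{i+1}$.

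Lemma \ref{L2} now applies to $L_0,\dots,L_n$ with $\sigma'$. We have $|y|\le L_1^{\sigma w_1}/\lambda_1$, and $|x_i|\le CN_n^{w_i}$ for $2\le i\le n+1$. So the controller is admissible.

By (\ref{L0}), inequality (\ref{sg}) also holds, with $\sigma'$ in place of $\sigma$ and $\Lambda_0+\Lambda_1$ in place of $\Lambda_1$. The gain selection of Section IV then gives $\epsilon$-regulation. This completes the proof of Theorem \ref{T3}.

\section{Examples}
In both examples the plant is known and has no delay. The noise is constant in time. It equals $A=2^l$ with probability $cl^{-2}2^{-lr}$ for $l\ge1$, and is zero otherwise. It is stationary and satisfies H0 for small $c$. If a signal reaches the size $cA^\pi$ at some time for every large $A$, then the supremum over time of its $m$-th moment is infinite unless $r\ge m\pi$.

\textbf{Example 1:} Let $0\le a\le1$. Let $g$ be smooth, with $g=0$ near $0$, $0\le g(s)\le|s|^a$, and $g(s)=s^a$ for $s\ge1$. Consider
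\[
\dot x_1=x_2+g(x_1)\xi_1,\qquad\dot x_i=x_{i+1}\quad(2\le i\le n),\qquad x(0)=(2,0,\dots,0).
\]
Fix $1\le k\le n$ and put $\pi=\min\{k,1/(1-a)\}$. We claim that if $\xi_1\equiv A$, then $\sup_{[0,1]}|\bar x_{k+1}|\ge cA^\pi$ for every input.

Let $\Psi'=\Psi^a/2$ with $\Psi(0)=1$. Choose $c$ so small that $cs^{\pi-1}\le\Psi(s)^a/4$ and $cs^\pi<\Psi(s)$ for all $s\ge0$. If the claim fails, then on $[0,1]$
\[
|x_2(t)|\le cA^\pi t^{k-1}\le cA(At)^{\pi-1}\le A\Psi(At)^a/4 .
\]
Comparison gives $x_1(t)\ge\Psi(At)$. So $x_1(1)>cA^\pi$, a contradiction.

Taking $k=n$ gives the lower bound in the first row of (\ref{table}). For $a=1/2$ the plant belongs to the state feedback class of \cite{YZ}, and $k=2$ shows that mean-square boundedness of the state needs $r\ge4$ when $n\ge3$. For $a=1$ the plant belongs to the output feedback class of \cite{YZ}, and $k=n-1$ gives $r\ge2(n-1)$. Thus the mean-square estimate proved there for the backstepping errors cannot be transferred to the plant state when $n\ge4$.

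\textbf{Example 2:} Let $1<a<n/(n-1)$ and $m_i=m$, and consider
\[
\dot x_i=x_{i+1}\quad(i<n),\qquad\dot x_n=u+\br{x_n}^a\xi_n .
\]
Take $a_{nn}=a$ and all other exponents zero. Then $(1,\dots,1,1+a)\in\mathcal W_S$, so state feedback succeeds whenever $r>m(1+a)$.

Now take an output feedback with global solutions, $\varphi=0$, and $\xi_n\equiv A$ with $A$ large. By (P), $\dot x_n\ge A\br{x_n}^a/2$ as long as $t\le t_1$ and $y$ has not reached $1$. This inequality cannot persist for time $2/((a-1)A)$ without an escape. So $y$ first reaches $1$ at some $T<t_1$.

Put $X=\br{x_n(T)}$. Backward integration gives $\br{x_n(T-s)}^{1-a}\ge X^{1-a}+(a-1)As/2$ for $0\le s\le T$. Since $1/(a-1)>n-1$,
\[
1=y(T)\le\int_0^\infty s^{n-2}\Big(X^{1-a}+\tfrac{a-1}{2}As\Big)^{-\frac1{a-1}}ds=CX^{n-(n-1)a}A^{1-n}.
\]
To prevent an escape after $T$, the input must satisfy at some time
\[
|u|\ge AX^a/2\ge cA^{n/(n-(n-1)a)} .
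\]
Hence output feedback needs $r\ge mn/(n-(n-1)a)$. For $n=m=2$ and $a=3/2$, state feedback works for every $r>5$, whereas output feedback fails for every $r<8$.

\section{Conclusion}
For uncertain strict-feedback delay systems of polynomial growth, the critical noise moment is the value of a linear program. Control forces the growth exponents of the closed-loop signals to form a convex sequence. Output measurement forces them to lie above a concave one, and the line between the two determines the cost of the observer. This cost vanishes when the nonlinearities are bounded by a function of the output as in H2$'$.

Several questions remain open: solvability exactly at the critical order, output feedback without property (P), and delays that are random and correlated with the noise.

\appendices
\section{The proof of (\ref{I2})}
\begin{proof}
This is Landau's interpolation argument, adapted to the disturbances. Put
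\[
Y=(X_{i-1}X_{i+1})^{1/2},\qquad T=\tfrac h2(X_{i-1}/X_{i+1})^{1/2}\le h/2 .
\]
Take the continuation with $d_{i-1}=D_{i-1}$ on $(s,s+T]$, $d_{i-1}=-D_{i-1}$ on $(s+T,s+2T]$, and all other disturbances zero. Then
\[
2x_{i-1}(s+T)-x_{i-1}(s)-x_{i-1}(s+2T)=2TD_{i-1}+\int_s^{s+T}\big(x_i(t)-x_i(t+T)\big)dt .
\]
Hence $2TD_{i-1}\le4X_{i-1}+T^2X_{i+1}$, which gives $D_{i-1}\lesssim Y$.

Now take any continuation and any $t\in[s,s+h]$. Integrate the equation for $x_{i-1}$ over a subinterval of length $T$ containing $t$. Since $|\dot x_i|\le X_{i+1}+D_i$,
\[
T|x_i(t)|\le2X_{i-1}+TD_{i-1}+T^2(X_{i+1}+D_i).
\]
By (\ref{I1}), $|x_i(t)|\lesssim Y$. Since also $X_{i-1}\le Y$, we obtain $X_i\lesssim Y$.
\end{proof}

\section{The proof of (\ref{I3})}
\begin{proof}
If $D_{q-1}\le D_{p-1}$, the left side of (\ref{I3}) is at most $D_{p-1}\lesssim X_p\le X_i$. Otherwise put
\[
B=(D_{q-1}/D_{p-1})^{1/(q-p)}>1,\qquad\phi(t)=cD_{p-1}\chi\big(B(t-s)/h\big).
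\]
Choose $c$, independently of $A$, so that $|\phi|\le D_{p-1}$ and $|\phi^{(q-p)}|\le D_{q-1}$.

Let $x^0$ be the solution of the continuation with $d=0$. On $[s,s+h]$ define $x_l=x_l^0+\phi^{(l-p)}$ for $p\le l<q$, and $x_l=x_l^0$ for the other indices. Since $p\ge2$, the paths $x$ and $x^0$ have the same output, and hence the same input. Thus $x$ solves the closed loop with $d_{p-1}=-\phi$, $d_{q-1}=\phi^{(q-p)}$, and all other disturbances zero. By Step 2 it is the solution of a continuation. Consequently
\[
2X_i\ge\max|x_i-x_i^0|=\max|\phi^{(i-p)}|\gtrsim D_{p-1}B^{i-p},
\]
which is (\ref{I3}).
\end{proof}

\begin{thebibliography}{11}
\bibitem{Kh} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed. Springer, 2012.
\bibitem{Wu} Z. Wu, ``Stability criteria of random nonlinear systems and their applications,'' \emph{IEEE Trans. Autom. Control}, vol. 60, pp. 1038--1049, 2015.
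\bibitem{YZ} L. Yao and W. Zhang, ``Stability analysis of random nonlinear systems with time-varying delay and its application,'' arXiv:1806.08030, 2018.
\bibitem{KKK} M. Krsti\'c, I. Kanellakopoulos, and P. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.
\bibitem{PQ} J. Polendo and C. Qian, ``An expanded method to robustly stabilize uncertain nonlinear systems,'' \emph{Commun. Inf. Syst.}, vol. 8, pp. 55--70, 2008.
\bibitem{KJ} I. Karafyllis and Z.-P. Jiang, ``Necessary and sufficient Lyapunov-like conditions for robust nonlinear stabilization,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 16, pp. 887--928, 2010.
\bibitem{Qian} C. Qian, ``A homogeneous domination approach for global output feedback stabilization of a class of nonlinear systems,'' in \emph{Proc. American Control Conf.}, 2005, pp. 4708--4715.
\bibitem{APA} V. Andrieu, L. Praly, and A. Astolfi, ``Homogeneous approximation, recursive observer design, and output feedback,'' \emph{SIAM J. Control Optim.}, vol. 47, pp. 1814--1850, 2008; arXiv:0903.0298.
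\bibitem{MPD} F. Mazenc, L. Praly, and W. P. Dayawansa, ``Global stabilization by output feedback: examples and counterexamples,'' \emph{Syst. Control Lett.}, vol. 23, pp. 119--125, 1994.
\bibitem{SK} H. J. Sussmann and P. V. Kokotovi\'c, ``The peaking phenomenon and the global stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 36, pp. 424--440, 1991.
\bibitem{Ros} L. Rosier, ``Homogeneous Lyapunov function for homogeneous continuous vector field,'' \emph{Syst. Control Lett.}, vol. 19, pp. 467--473, 1992.
\end{thebibliography}
\end{document}
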